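# Bayes-Optimal Coexistence via One Exponential Moment in Decoders with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the coexistence theorem of Saravanan (2026) for trainable-feature causal decoders. The setting is unchanged: Gaussian tokens, a teacher that the decoder can represent, squared loss, and $m$ facts with independent random locations and bounded residual vector $\delta$. Suppose that $n\ge16$ extra heads read $n$ coordinates of one token. For each $\varepsilon>0$, with probability at least $1-m(m-1+1/\varepsilon)e^{-n/4}$, one ReLU unit per fact gives exact memorization at excess risk at most $\varepsilon\|\delta\|_2^2$, within the original weight budget. One choice of $\varepsilon$ yields the original theorem with a third of the MLP width, a smaller failure probability, and no pairwise term in the risk. The probabilistic argument consists of one Gaussian moment and one application of Markov's inequality.

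## 1. Introduction

A model that has learned a rule may also have to store exceptions to it. Every exception changes the predictor, and the change may spread to inputs on which the rule was correct. The question is how small this damage can be when the architecture and the size of its weights are prescribed.

Farné et al. (2026) study rules and exceptions together in a teacher–student model. Saravanan (2026), which we call the source, proves that for Gaussian inputs a causal decoder can store exceptions at exponentially small cost. That proof establishes two-sided norm concentration and near-orthogonality of the fact codes. It then places a three-ReLU tent at each code, and separately estimates the mass of a tent and the overlap of two tents. Using one neuron per exceptional point is an older idea (Gorban et al., 2016; Bubeck et al., 2020; Sutton et al., 2024). What has to be arranged here is that exact interpolation, small population mass, and the weight budget all hold together for unbounded Gaussian codes.

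We attach to a code $y\in\mathbb R^n$ the single unit

$$
z\longmapsto\left(1+\frac{16\,\langle y,z-y\rangle}{n+\|y\|^2}\right)_+ .
$$

It equals one at $y$. Because of its denominator, it fits the weight budget for *every* $y$, so no norm has to be controlled. One exponential then bounds both its interference with other facts and its population mass.

**Contributions.** Theorem 3.2 is the resulting coexistence bound. Corollary 3.3 recovers the source's main upper theorem (its Theorems 3.2 and F.4), including all constants and uniformity over fact values. The complete proof is Appendix B, which uses no lemma from the source. We also give brief proofs of the source's three companion results: the localizability identity, the lazy converse, and deletability. Appendix A identifies the borrowed ideas.

## 2. Setup and Definitions

We use the source's model and write $n$ for its residual dimension $d_\perp$. An input is $X=(x_1,\dots,x_L)$, where $L\ge2$ and the tokens are independent $\mathcal N(0,I_d)$ vectors. Its law is $P_X$. The position-augmented tokens are $z_t=(x_t,e_t)\in\mathbb R^{d+L}$.

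The score map $\psi$ is continuous, grows at most linearly, vanishes at zero, and is not identically zero. Fix $\rho$ with $\gamma:=\psi(\rho)\ne0$. A head with parameters $(q,k,v)$ computes

$$
\sum_{t=1}^{L-1}\psi\big(\langle q,z_L\rangle\langle k,z_t\rangle\big)\langle v,z_t\rangle .
$$

Let $A(X)\in\mathbb R^H$ collect $H$ heads, and let $\sigma(u)=\max\{u,0\}$. A decoder is

$$
f_\Theta(X)=c+\langle w,A(X)\rangle+\sum_{j=1}^{W_f}\alpha_j\,\sigma\big(\langle b_j,A(X)\rangle-\theta_j\big).
$$

It belongs to $\mathcal T_{\rm dec}(H,W_f,B)$ if every head vector, and each of $c,w,\alpha_j,b_j,\theta_j$, has Euclidean norm at most $B$.

The teacher is $f^\star=\sum_{a=1}^r\beta^\star_aS^\star_a$, where the $S^\star_a$ are heads whose vectors have norm at most $B_\star$. The response $Y$ is square-integrable, with $\mathbb E[Y\mid X]=f^\star(X)$. The excess rule risk is

$$
\mathcal E(f):=\mathbb E(f(X)-Y)^2-\mathbb E(f^\star(X)-Y)^2 .
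$$

A fact set is $F_m=\{(X^\mu,\xi^\mu)\}_{\mu=1}^m$, with $m\ge1$ and locations drawn independently from $P_X$. Its residuals are $\delta_\mu=\xi^\mu-f^\star(X^\mu)$. They are *admissible* if $\|\delta\|_\infty\le B_\delta$. A predictor *memorizes* $F_m$ if $f(X^\mu)=\xi^\mu$ for all $\mu$. For a class $\mathcal T$ of square-integrable predictors, the coexistence gap and the fact localizability are

$$
\begin{aligned}
\Delta_{F_m}(\mathcal T)&:=\inf\{\mathcal E(f): f\in\mathcal T\text{ memorizes }F_m\},\\
\Lambda_{F_m}(\mathcal T)&:=\inf\{\|g\|_{L^2(P_X)}^2: f^\star+g\in\mathcal T,\ g(X^\mu)=\delta_\mu\text{ for all }\mu\},
\end{aligned}
$$

with $\inf\emptyset=+\infty$. Finally, the source's weight budget (its Definition F.1) is exactly

$$
B_{\rm upper}=\max\Big\{B_\star,\ \|\beta^\star\|_2,\ 1,\ |\rho|,\ \frac{B_\delta}{\kappa},\ 22\kappa\Big\},
\qquad \kappa:=\frac{|\gamma|\sqrt n}{16}. \tag{1}
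$$

These assumptions are in force throughout.

## 3. Main Results

### 3.1. Excess Risk Is the Mass of the Correction

**Proposition 3.1 (Localizability identity; Saravanan, 2026).** *Every square-integrable $g$ satisfies*

$$
\mathcal E(f^\star+g)=\|g\|_{L^2(P_X)}^2. \tag{2}
$$

*Consequently $\Delta_{F_m}(\mathcal T)=\Lambda_{F_m}(\mathcal T)$.*

To see this, expand the square. The cross term vanishes because $\mathbb E[Y-f^\star(X)\mid X]=0$. The substitution $f=f^\star+g$ then identifies the two infima.

### 3.2. One Unit per Fact Gives Coexistence

**Theorem 3.2 (One-unit coexistence).** *Let $16\le n\le d$, $H\ge r+n$, $W_f\ge m$, $B\ge B_{\rm upper}$, and $\varepsilon>0$. With probability at least*

$$
1-m\Big(m-1+\frac1\varepsilon\Big)e^{-n/4} \tag{3}
$$

*over the fact locations, the following holds simultaneously for all admissible $\delta$. Some $f\in\mathcal T_{\rm dec}(H,W_f,B)$ memorizes $F_m$ and satisfies*

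$$
\mathcal E(f)\le\varepsilon\|\delta\|_2^2 .
$$

The proof is in Appendix B. The source's theorem follows by substitution.

**Corollary 3.3 (The source's main upper theorem).** *Let $U_\star\subseteq\mathbb R^d$ be the span of the content parts of the teacher's head vectors. Suppose $1\le n\le d-\dim U_\star$, $H\ge r+n$, $W_f\ge3m$, and $B\ge B_{\rm upper}$. With probability at least*

$$
1-2me^{-n/128}-2m(m-1)e^{-n/128}, \tag{4}
$$

*for every admissible $\delta$ some $f\in\mathcal T_{\rm dec}(H,W_f,B)$ memorizes $F_m$ with*

$$
\mathcal E(f)\le\|\delta\|_\infty^2\Big[me^{-25n/128}+m(m-1)e^{-75n/224}\Big].
$$

*The same bound therefore holds for $\Delta_{F_m}$ and $\Lambda_{F_m}$ of this class.*

*Proof.* If $n<16$, then (4) is negative and there is nothing to prove. Otherwise take $\varepsilon=e^{-25n/128}$ in Theorem 3.2. The failure probability is at most $me^{-7n/128}+m(m-1)e^{-n/4}$, which is smaller term by term than that in (4). The excess risk is at most $\|\delta\|_\infty^2\,me^{-25n/128}$. ∎

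**Corollary 3.4 (Vanishing gap).** *Under the hypotheses of Theorem 3.2, let $n\to\infty$ with $B_\delta=O(1)$ and $m=o(e^{n/8})$. Then $\Delta_{F_m}(\mathcal T_{\rm dec}(H,W_f,B))\to0$ in probability.*

This is the choice $\varepsilon=e^{-n/8}$. By comparison, (4) is positive only when $m<e^{n/256}$.

### 3.3. The Lazy Converse

Fix a base point $\Theta_0$ whose gradient features $\Phi(X)=\nabla_\Theta f_{\Theta_0}(X)$ satisfy $0<\mathbb E\|\Phi(X)\|^2<\infty$. Let $K(X,X')=\langle\Phi(X),\Phi(X')\rangle$, with integral operator $T_K$ on $L^2(P_X)$. Put

$$
\mathcal N_K(\zeta)=\operatorname{tr}\big(T_K(T_K+\zeta I)^{-1}\big),\qquad
\mathcal T_{\rm lazy}(R)=\{f_{\Theta_0}+\langle u,\Phi\rangle:\|u\|\le R\}.
$$

**Proposition 3.5 (Lazy lower bound).** *Suppose $f_{\Theta_0}-f^\star$ lies in the reproducing kernel Hilbert space of $K$, with norm $R_0$. Let $\delta_\mu=\tau\omega_\mu$, where $\tau>0$ and the $\omega_\mu$ are independent uniform signs, independent of the locations. For $\zeta>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

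$$
\Delta_{F_m}(\mathcal T_{\rm lazy}(R))\ge\Big(\frac{\eta\,\tau^2m}{\mathcal N_K(\zeta)}-\zeta(R+R_0)^2\Big)_+ .
$$

This implies the source's Theorem 3.4, whose lower bound has $\eta^2$ in place of $\eta$. The proof is in Appendix C and plays no part in Theorem 3.2.

### 3.4. One Coefficient Deletes One Fact

**Corollary 3.6 (Deletability).** *On the event of Theorem 3.2, take the decoder constructed in its proof and any $U\subseteq\{1,\dots,m\}$. Set $\alpha_\mu=0$ for $\mu\in U$. The new decoder outputs $f^\star(X^\nu)$ at $X^\nu$ for $\nu\in U$, and $\xi^\nu$ for $\nu\notin U$. Its excess risk is at most $\varepsilon\sum_{\mu\notin U}\delta_\mu^2$. If all facts are deleted, it equals $f^\star$ everywhere.*

## 4. Proof Architecture and Implications

The proof rests on the choice of scale $s$ in the unit $\sigma(1+\langle y,z-y\rangle/s)$. As a function of $z$, this unit has slope $\|y\|/s$ and threshold $\|y\|^2/s-1$. A scale proportional to $\|y\|^2$, as in Fisher separation, makes the slope large for short codes. A constant scale makes both quantities large for long codes. Either choice calls for a separate event controlling the norms. With $s=(n+\|y\|^2)/16$, the slope is at most $8/\sqrt n$ and the threshold lies in $[-1,15]$, whatever $y$ is.

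It remains to show that each unit is silent at the other facts and small at a test input. From the viewpoint of one fact, both are independent Gaussian points. The same exponential moment therefore covers both requirements. We add all the relevant exponentials into one random variable and apply Markov's inequality once.

The argument never uses independence between the codes and the teacher. This is why Theorem 3.2 allows any $n$ between $16$ and $d$. Independence of the rule and residual blocks remains available when $n\le d-\dim U_\star$, but coexistence does not depend on it.

## Impact Statement

This work makes an existence theorem easier to verify and improves its constants. Its deletion guarantee concerns an explicitly built network and offers no privacy guarantee for trained models. Highly selective neurons can also conceal unwanted behavior, a risk studied by Sutton et al. (2024).

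## A. Novelty Boundary and Relation to Prior Theory

### A.1. What Is New

The new steps are the scale $(n+\|y\|^2)/16$, which makes the budget check deterministic, and the single random variable (7), which gives interpolation and small risk together. The source's proof is the only earlier proof of Corollary 3.3 that we know.

### A.2. Relation to the Source

The model, the two functionals, the position-selective heads, and deletion by zeroing output weights all come from Saravanan (2026). Our proof of Proposition 3.5 is the source's weighted Cauchy–Schwarz argument, written in parameter space, with Markov's inequality applied before taking a square root.

### A.3. Relation to One-Neuron Constructions

Gorban et al. (2016) correct errors of an existing system with single neurons. Bubeck et al. (2020, Section 3.2) interpolate spherical data with one ReLU cap per point, and Shmalo (2026) also uses disjoint caps. Sutton et al. (2024) use one removable detector per edit and measure selectivity through the statistic $\langle y,z-y\rangle$. The last three constructions work with normalized inputs, so varying code lengths do not arise. Adding small spikes to a good predictor is also familiar from benign overfitting (Chhor et al., 2022; Haas et al., 2023).

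### A.4. Relation to Stochastic Separation

Grechuk et al. (2021) bound the expected number of pairs with $\langle y,z\rangle\ge\alpha\|y\|^2$. They obtain sharp Gaussian rates and use exponential moments for product laws. Our moment (6) is a calculation of that kind. Grechuk et al. (2026, Proposition 1) use the fact that the probability of one sample entering another's half-space is the expected mass of that half-space. We apply the same observation to an exponential, which also bounds the square of a ReLU.

### A.5. Summary Table

The middle column describes the direct adaptation of a fixed-threshold ReLU cap to Gaussian codes.

| Requirement | Source | Fixed-threshold cap | This proof |
|---|---|---|---|
| Units per fact | Three | One | One |
| Weight budget | Upper norm bound | Lower norm bound | Holds for every code |
| Silence at other facts | Lower norm bound and projection tails | Projection tails | Moment (6) |
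| Population mass | Tent tail, near-orthogonality, pair overlap | Truncated second moment | Moment (6) |

### A.6. Limits of the Claims

Theorem 3.2 is an existence statement for Gaussian tokens and squared loss, and it says nothing about training. We do not claim that its exponents are optimal. Our units are unbounded functions, whereas the source's tents are bounded. Boundedness of the correction is not part of the theorem being proved.

## B. Proof of the Main Upper Theorem

We prove Theorem 3.2. Choose any orthonormal $\varphi_1,\dots,\varphi_n\in\mathbb R^d$ and set

$$
G(X)=\big(\langle\varphi_j,x_1\rangle\big)_{j=1}^n\sim\mathcal N(0,I_n).
$$

The codes $y_\mu=G(X^\mu)$ are independent standard Gaussian vectors. Define

$$
s(y)=\frac{n+\|y\|^2}{16},\qquad
\ell(y,z)=s(y)+\langle y,z-y\rangle,\qquad
h_\mu(X)=\frac{\sigma\big(\ell(y_\mu,G(X))\big)}{s(y_\mu)}. \tag{5}
$$

Then $h_\mu(X^\mu)=1$, and $s\ge1$ because $n\ge16$. The predictor is

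$$
f=f^\star+\sum_{\mu=1}^m\delta_\mu h_\mu .
$$

**Step 1: One Gaussian moment.** Let $y,z$ be independent $\mathcal N(0,I_n)$ vectors. Recall that $\mathbb E_ze^{\langle y,z\rangle}=e^{\|y\|^2/2}$ and that $\mathbb Ee^{-a\|y\|^2}=(1+2a)^{-n/2}$ for $a\ge0$. Hence

$$
\mathbb E\,e^{\ell(y,z)}=e^{n/16}\,\mathbb E\,e^{-7\|y\|^2/16}=e^{n/16}(15/8)^{-n/2}\le e^{-n/4}, \tag{6}
$$

since $\log(15/8)=0.628\ldots>5/8$.

**Step 2: One event.** With $X$ an independent test input, put

$$
V=\sum_{\mu\ne\nu}e^{\ell(y_\mu,y_\nu)}+\frac1\varepsilon\sum_{\mu}\mathbb E_X\,e^{\ell(y_\mu,G(X))}. \tag{7}
$$

This variable depends only on the fact locations. By (6), $\mathbb EV\le m(m-1+1/\varepsilon)e^{-n/4}$. Markov's inequality shows that $V<1$ with probability at least (3). Assume $V<1$.

Every term of the first sum is then less than one, so $\ell(y_\mu,y_\nu)<0$ and $h_\mu(X^\nu)=0$ for $\mu\ne\nu$. Thus $f$ memorizes $F_m$.

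Next, $\sigma(u)^2\le e^u$ for all real $u$, because $e^{u/2}\ge eu/2\ge u$ when $u\ge0$. Since $s\ge1$, the second sum gives $\sum_\mu\mathbb E_Xh_\mu(X)^2\le\varepsilon$. By (2) and Cauchy–Schwarz,

$$
\mathcal E(f)=\mathbb E_X\Big(\sum_\mu\delta_\mu h_\mu(X)\Big)^2\le\|\delta\|_2^2\sum_\mu\mathbb E_Xh_\mu(X)^2\le\varepsilon\|\delta\|_2^2 .
$$

Both conclusions hold for every $\delta$.

**Step 3: The decoder.** Let the first $r$ heads be the teacher's. For $1\le j\le n$, give head $r+j$ the parameters

$$
q=(0,e_L),\qquad k=(0,\rho e_1),\qquad v=(\varphi_j,0).
$$

Its attention weight is $\psi(\rho)=\gamma$ at position $1$ and $\psi(0)=0$ elsewhere. Set $w=(\beta^\star,0,0)$, and set $c$ and all unused heads and units to zero. Then $A(X)=(S^\star(X),\gamma G(X),0)$ and $\langle w,A(X)\rangle=f^\star(X)$. These parameters are bounded by the first four entries of (1).

For fact $\mu$, write $s_\mu=s(y_\mu)$ and use one unit with

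$$
\alpha_\mu=\frac{\delta_\mu}{\kappa},\qquad
b_\mu=\Big(0,\ \frac{\kappa\,y_\mu}{\gamma s_\mu},\ 0\Big),\qquad
\theta_\mu=\kappa\Big(\frac{\|y_\mu\|^2}{s_\mu}-1\Big).
$$

Its preactivation is $\kappa\,\ell(y_\mu,G(X))/s_\mu$, so it contributes $\delta_\mu h_\mu(X)$. For every $y_\mu$ and every admissible $\delta$,

$$
|\alpha_\mu|\le\frac{B_\delta}{\kappa},\qquad
\|b_\mu\|=\frac{\sqrt n\,\|y_\mu\|}{n+\|y_\mu\|^2}\le\frac12,\qquad
|\theta_\mu|\le15\kappa,
$$

where the last bound uses $0\le\|y_\mu\|^2/s_\mu\le16$. By (1), $f\in\mathcal T_{\rm dec}(H,W_f,B)$. ∎

## C. Proofs of the Companion Results

### C.1. The Lazy Converse

*Proof of Proposition 3.5.* Put $\Sigma=\mathbb E\,\Phi(X)\Phi(X)^\top$ and $M=\Sigma+\zeta I$. The map $Ju=\langle u,\Phi\rangle$ into $L^2(P_X)$ satisfies $J^*J=\Sigma$ and $JJ^*=T_K$. These operators have the same nonzero eigenvalues, so $\mathcal N_K(\zeta)=\operatorname{tr}(\Sigma M^{-1})$.

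The vector $D=\sum_\mu\omega_\mu\Phi(X^\mu)$ satisfies $\mathbb E\,DD^\top=m\Sigma$. By Markov's inequality, with probability at least $1-\eta$,

$$
D^\top M^{-1}D\le m\,\mathcal N_K(\zeta)/\eta .
$$

The reproducing kernel Hilbert space consists of the functions $\langle u,\Phi\rangle$, normed by the shortest representing $u$. Every $f\in\mathcal T_{\rm lazy}(R)$ therefore equals $f^\star+\langle u,\Phi\rangle$ for some $\|u\|\le R+R_0$. By (2), $\mathcal E(f)=u^\top\Sigma u$. If $f$ memorizes $F_m$, then $\langle u,D\rangle=\tau m$, and Cauchy–Schwarz gives

$$
\tau^2m^2\le(u^\top Mu)(D^\top M^{-1}D)\le\big(\mathcal E(f)+\zeta(R+R_0)^2\big)\frac{m\,\mathcal N_K(\zeta)}{\eta}.
$$

Rearrange, use $\mathcal E(f)\ge0$, and take the infimum over memorizing $f$. ∎

### C.2. Deletability and Residual Structure

*Proof of Corollary 3.6.* In Appendix B, $\delta_\mu$ enters the parameters only through $\alpha_\mu$. Zeroing $\alpha_\mu$ is thus the same as replacing $\delta_\mu$ by zero. Apply Step 2 to the new residual vector. If that vector is zero, the predictor is $f^\star$. ∎

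**Remark C.1 (The source's residual block).** If $n\le d-\dim U_\star$, choose the $\varphi_j$ in $U_\star^\perp$. The teacher heads depend only on the projections of the tokens onto $U_\star$, and these are independent of $G(X)$ by Gaussianity. Then $\gamma G$ is the source's block $Z^\perp$, and every fact unit reads only that block. This recovers the decomposition $f=f^\star+g_F\circ Z^\perp$ of the source's Corollary 3.6, with $m$ units.
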